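# A short proof of the oracle inequality for covariance estimation via Cholesky decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** ChoSelect estimates a Gaussian precision matrix by selecting the zeros of its Cholesky factor through penalized likelihood. We give a short, self-contained proof of Verzelen's Kullback oracle inequality for this procedure. The proof consists of Chernoff bounds for a single model, followed by one union bound over the collection. It covers every penalty constant $K>1$ and every covariance matrix. It also removes the remainder term of the original bound and the restriction that ties the size of the collection to $K$.

**AMS 2000 subject classifications:** Primary 62H12; secondary 62J05.

**Keywords and phrases:** Precision matrix, Cholesky decomposition, model selection, oracle inequality, Chernoff bound.

## 1. Introduction

Once the coordinates of a Gaussian vector are ordered, estimating its precision matrix amounts to regressing each coordinate on the preceding ones. The procedure ChoSelect of Verzelen [8] chooses the regressors by penalized likelihood. The main result of that paper, Theorem 4.4, bounds its Kullback risk by the best compromise between bias and penalty, with no condition on the target.

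The background is the model selection theory of Birgé and Massart [3]. Baraud, Giraud and Huet [1] treated unknown variance and Kullback loss for a fixed design. For Gaussian designs, Giraud [6] and Verzelen [9] obtained prediction bounds using the extreme singular values of Gaussian matrices.

The only proof of Theorem 4.4 that we know combines the methods of [1] and [9]. It rests on Lemmas 10.4–10.9 of [8], which are proved in the technical appendix [10]. Four remainder terms are controlled on a suitable event, using $\chi^2$ and Wishart deviation inequalities. The complement of this event is handled by moment bounds of order proportional to $n$.

Here we split the loss of each model into its bias and a term whose law is free of the unknown parameters. One Gaussian integral controls the likelihood ratio and the bias together, with the constant needed to reach every $K>1$. The parameter-free term is then absorbed by the penalty. No eigenvalue estimate or exceptional event is needed, and no result of [8, 9, 10] is used.

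Several ingredients come from earlier work:

- The weighted union bound is that of Birgé and Massart [3].
- Extracting a bias term from a fractional power of a likelihood ratio goes back to Barron and Cover [2]; see also Zhang [11]. Lemma 6.2 is in this spirit.
- Applying Chernoff's method to a ratio of quadratic forms after clearing the denominator is a classical device, used for instance by Dasgupta and Gupta [5].
- The exact law of the prediction error under a Gaussian design, which we rederive, appears in Breiman and Freedman [4]. Leeb [7] combined it with Chernoff bounds to study model selection.

Sections 2 and 3 recall the setting and the estimator. The theorem is stated in Section 4, discussed in Section 5 and proved in Section 6.

## 2. Preliminaries

### 2.1. Notations

We observe $n$ independent copies of a row vector $X\sim\mathcal N(0_p,\Sigma)$, where $\Sigma$ is non-singular, and we put $\Omega=\Sigma^{-1}$. The symbols $\mathbf X_i$, $\mathbf X_A$ and $\mathbf X_{<i}$ denote the $n$ observations of $X_i$, $(X_j)_{j\in A}$ and $(X_j)_{j<i}$. A star denotes transposition and $\|\cdot\|$ is the Euclidean norm. We write $\mathcal K(\Omega;\Omega')$ for the Kullback divergence between $\mathcal N(0,\Omega^{-1})$ and $\mathcal N(0,\Omega'^{-1})$. The constants $L_K$ and $L_{K,\eta}$ depend only on their subscripts and may change at each occurrence.

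### 2.2. Link with conditional regression

Write $\Omega=T^*S^{-1}T$, where $T$ is lower triangular with unit diagonal and $S=\mathrm{diag}(s_1,\dots,s_p)$. Let $t_i$ consist of the first $i-1$ entries of row $i$ of $T$. Then $\epsilon_i=X_i+X_{<i}t_i^*$ has variance $s_i$ and is independent of $X_{<i}$.

Define the deterministic function $\gamma_i(t')=\mathbb E[(X_i+X_{<i}t'^*)^2]$. For $\Omega'=T'^*S'^{-1}T'$, we have
$$
2\mathcal K(\Omega;\Omega')=\operatorname{tr}(\Omega'\Sigma)-\log\det(\Omega'\Sigma)-p
=\sum_{i=1}^p\left[\log\frac{s_i'}{s_i}+\frac{\gamma_i(t_i')}{s_i'}-1\right].\tag{1}
$$

## 3. Description of the procedure

For each $i$, let $\mathcal M_i$ be a non-empty collection of subsets of $\{1,\dots,i-1\}$, each of size less than $n$. Put $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_p$. A model $m=(m_1,\dots,m_p)$ constrains each $t_i'$ to be supported in $m_i$.

Let $t_{i,m_i}$ minimize $\gamma_i$ under this constraint, and let $s_{i,m_i}=\operatorname{Var}(X_i\mid X_{m_i})$ be the minimum. By (1), these parameters define the Kullback projection $\Omega_m$ of $\Omega$ on the model, and
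$$
2\mathcal K(\Omega;\Omega_m)=\sum_{i=1}^p\log(s_{i,m_i}/s_i).\tag{2}
$$

Likewise, let $\widehat t_{i,m_i}$ minimize $\|\mathbf X_i+\mathbf X_{<i}t'^*\|^2/n$ over the vectors supported in $m_i$, and let $\widehat s_{i,m_i}$ be the minimum. Given $pen_i:\mathcal M_i\to\mathbb R^+$, ChoSelect picks
$$
\widehat m_i\in\arg\min_{m_i\in\mathcal M_i}\ \big[\log\widehat s_{i,m_i}+pen_i(m_i)\big].\tag{3}
$$
The estimator $\widetilde\Omega$ has Cholesky parameters $(\widehat t_{i,\widehat m_i},\widehat s_{i,\widehat m_i})_{i\le p}$. We set $pen(m)=\sum_i pen_i(m_i)$.

## 4. Risk analysis

### 4.1. Main result

**Definition 4.1.** Non-negative weights $x_i(m_i)$ are *admissible* if
$$
\sum_{m_i\in\mathcal M_i,\ |m_i|=d}e^{-x_i(m_i)}\le1\qquad\text{for all } 1\le i\le p \text{ and } d\ge0.\tag{4}
$$
Given such weights, we define
$$
\rho_i(m_i)=\frac{\big(\sqrt{|m_i|}+\sqrt{2x_i(m_i)}\big)^2}{n-|m_i|}.
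$$

**Theorem 4.2.** *Let $K>1$, $\eta>0$ and $n\ge32(1+\eta)$. Suppose that, for some admissible weights,*
$$
\rho_i(m_i)\le\eta\quad\text{and}\quad pen_i(m_i)\ge K\rho_i(m_i)\qquad\text{for all } i \text{ and all } m_i\in\mathcal M_i.\tag{5}
$$
*Then, for every precision matrix $\Omega$,*
$$
\mathbb E\big[\mathcal K(\Omega;\widetilde\Omega)\big]\le L_{K,\eta}\inf_{m\in\mathcal M}\left[\mathcal K(\Omega;\Omega_m)+pen(m)+\frac pn\right].\tag{6}
$$

**Remark 4.1.** To recover Theorem 4.4 of [8], let $H_i(d)=d^{-1}\log|\{m_i\in\mathcal M_i:|m_i|=d\}|$ and $H_i(0)=0$. The weights $x_i(m_i)=|m_i|H_i(|m_i|)$ are admissible, and they give
$$
\rho_i(m_i)=\frac{|m_i|}{n-|m_i|}\Big(1+\sqrt{2H_i(|m_i|)}\Big)^2.
$$
The hypotheses in [8] are (5) for these weights, $n\ge n_0(K)$, and $\eta<\eta(K)$ for an explicit threshold $\eta(K)\le1$. The conclusion there is (6) with the additional term
$$
\tau_n=L_{K,\eta}\,n^{5/2}\,[p+\mathcal K(\Omega;I_p)]\,e^{-nL_2(K,\eta)}
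$$
on the right. Theorem 4.2 therefore implies that result, with $n_0(K)=64$ and without $\tau_n$.

**Remark 4.2.** In adaptive banding, each $\mathcal M_i$ has at most one model of each size, so zero weights are admissible. Taking $\eta=1$ allows bandwidths up to $n/2$ for every $K>1$. Section 5.1 of [8] suggests this range for practical use, although the theorem there does not cover it.

### 4.2. Penalties based on a prior distribution

Let $\pi_i$ be a positive probability on $\mathcal M_i$. Set $x_i(m_i)=-\log\pi_i(m_i)$ for $m_i\neq\emptyset$, and $x_i(\emptyset)=0$. These weights are admissible, so Theorem 4.2 also contains Proposition 4.5 of [8], with the same improvements.

## 5. Discussion

The margin $K>1$ is needed only to bound the bias and the penalty of the selected model. The remaining part of the loss merely has to be bounded by some multiple of the penalty, up to a term of order $1/n$, so crude estimates suffice for it. In [10], these quantities are controlled together and must share the margin $K-1$. Treating them separately shortens the proof and removes the threshold $\eta(K)$.

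We have not optimized $L_{K,\eta}$. The minimax lower bounds and the two-stage procedure of [8, 10] are separate results, which we do not revisit.

## 6. Proofs

### 6.1. Proof of Theorem 4.2

Fix a row $i$ and drop this index. Thus $m$ now denotes a subset of $\{1,\dots,i-1\}$, and we write $x_m$, $\rho_m$ and $N_m=n-|m|$. Since $|m|/N_m\le\rho_m\le\eta$,
$$
N_m\ge n/(1+\eta)\ge32.\tag{7}
$$

Put $\epsilon_m=X_{<i}(t_m-t)^*$, so that $X_i+X_{<i}t_m^*=\epsilon+\epsilon_m$. The variables $\epsilon$, $\epsilon_m$ and $X_m$ are jointly Gaussian and uncorrelated, hence independent, and $\operatorname{Var}(\epsilon_m)=s_m-s$. Let $\Pi_m^\perp$ be the projection onto the orthogonal complement of the columns of $\mathbf X_m$. It has rank $N_m$ almost surely, and
$$
n\widehat s_m=\|\Pi_m^\perp(\boldsymbol\epsilon+\boldsymbol\epsilon_m)\|^2.\tag{8}
$$

Define the bias, the estimation error and the normalized log-likelihood ratio by
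$$
b_m=\log\frac{s_m}{s},\qquad
W_m=\log\frac{\widehat s_m}{s_m}+\frac{\gamma(\widehat t_m)}{\widehat s_m}-1,\qquad
Z_m=\log\frac{\|\boldsymbol\epsilon\|^2}{n\widehat s_m}.
$$
Both $b_m$ and $W_m$ are non-negative, since $\gamma(\widehat t_m)\ge s_m\ge s$. By (1), the row contributes $b_{\widehat m}+W_{\widehat m}$ to $2\mathcal K(\Omega;\widetilde\Omega)$. In view of (2), it suffices to prove that, for every fixed $m$,
$$
\mathbb E[b_{\widehat m}+W_{\widehat m}]\le L_{K,\eta}\,[b_m+pen(m)+1/n],\tag{9}
$$
and then to sum over the rows.

We use the following bound for a single model, proved in Section 6.3.

**Lemma 6.1.** *For $0<\theta\le1$, let*
$$
D_m=\max\Big\{\theta\big[Z_m+(1-\theta)b_m\big],\ \tfrac14\log(1+W_m)\Big\}.
$$
*Then $\mathbb P\big[\sqrt{N_mD_m}>\sqrt{|m|}+u\big]\le4e^{-u^2/2}$ for every $u>0$.*

**Step 1: the union bound.** Take $\kappa=K^{1/5}$ and $\theta=1/\kappa$, and set
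$$
\xi=\max_{m\in\mathcal M}\Big(\sqrt{N_mD_m}-\kappa\sqrt{N_m\rho_m}\Big)_+.
$$
For $v>0$, apply Lemma 6.1 with $u=(\kappa-1)\sqrt{|m|}+\sqrt{2x_m}+v$. By (4),
$$
\mathbb P[\xi>v]\le4\sum_{m\in\mathcal M}e^{-(\kappa-1)^2|m|/2-x_m-v^2/2}\le\frac{4e^{-v^2/2}}{1-e^{-(\kappa-1)^2/2}}.
$$
Integrating this tail gives
$$
\mathbb E[\xi^2]\le\mathbb E\big[\xi^2e^{\xi^2/4}\big]\le L_K.\tag{10}
$$
Moreover, by the definition of $\xi$,
$$
D_{\widehat m}\le\Big(\kappa\sqrt{\rho_{\widehat m}}+\xi/\sqrt{N_{\widehat m}}\Big)^2.\tag{11}
$$

**Step 2: bias and penalty of the selected model.** Expand (11) using $(y+z)^2\le\kappa y^2+\frac{\kappa}{\kappa-1}z^2$. With (7), this gives
$$
Z_{\widehat m}+(1-\theta)b_{\widehat m}\le\kappa D_{\widehat m}\le\kappa^4\rho_{\widehat m}+L_{K,\eta}\,\xi^2/n.
$$
By (5), $\kappa^4\rho_{\widehat m}\le\theta\,pen(\widehat m)$. Hence
$$
\begin{aligned}
(1-\theta)\big[b_{\widehat m}+pen(\widehat m)\big]&\le pen(\widehat m)-Z_{\widehat m}+L_{K,\eta}\,\xi^2/n\\
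&\le pen(m)-Z_m+L_{K,\eta}\,\xi^2/n,
\end{aligned}
$$
where the second line is the selection rule (3). By (8),
$$
\mathbb E[-Z_m]\le\mathbb E\log\|\boldsymbol\epsilon+\boldsymbol\epsilon_m\|^2-\mathbb E\log\|\boldsymbol\epsilon\|^2=b_m,
$$
because the two squared norms are distributed as $s_m\chi^2_n$ and $s\chi^2_n$. Taking expectations and using (10), we obtain
$$
\mathbb E\big[b_{\widehat m}+pen(\widehat m)\big]\le L_{K,\eta}\,[b_m+pen(m)+1/n].\tag{12}
$$

**Step 3: the estimation error.** By (11), $\log(1+W_{\widehat m})\le4D_{\widehat m}\le y+z$, where
$$
y=8\kappa^2\rho_{\widehat m}\le8\kappa^2\eta,\qquad z=8\xi^2/N_{\widehat m}\le\xi^2/4.
$$
Using $e^x-1\le xe^x$, and then (5) and (7), we get
$$
W_{\widehat m}\le(e^y-1)+e^y(e^z-1)\le e^y(y+ze^z)\le L_{K,\eta}\Big[pen(\widehat m)+\frac{\xi^2e^{\xi^2/4}}{n}\Big].
$$
Together with (10) and (12), this proves (9). ∎

### 6.2. A Chernoff bound for the likelihood ratio

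**Lemma 6.2.** *Let $d\ge0$ and $N\ge1$ be integers. Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^{d+N}$, and let $P$ be a fixed orthogonal projection of rank $N$. For $b\ge0$, put*
$$
Z=\log\frac{\|g\|^2}{\|P(g+\sqrt{e^b-1}\,g')\|^2}.
$$
*Then, for $0<\theta\le1$ and $u>0$,*
$$
\mathbb P\Big[N\theta\big[Z+(1-\theta)b\big]>(\sqrt d+u)^2\Big]\le e^{-u^2/2}.
$$

*Proof.* Let $0\le\alpha<1$ and $z\in\mathbb R$. Multiplying the density of $g$ by $e^{\alpha\|g\|^2/2}$ gives $(1-\alpha)^{-(d+N)/2}$ times the density of $\mathcal N(0,(1-\alpha)^{-1}I)$. Markov's inequality and the Laplace transform of $\chi^2_N$ therefore yield
$$
\begin{aligned}
\mathbb P[Z>z]&\le\mathbb E\exp\Big\{\frac\alpha2\Big(\|g\|^2-e^z\|P(g+\sqrt{e^b-1}\,g')\|^2\Big)\Big\}\\
&=(1-\alpha)^{-(d+N)/2}\Big[1+\alpha e^z\Big(\frac1{1-\alpha}+e^b-1\Big)\Big]^{-N/2}\\
&=(1-\alpha)^{-d/2}\Big[1-\alpha+\alpha e^z\big(\alpha+(1-\alpha)e^b\big)\Big]^{-N/2}\\
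&\le(1-\alpha)^{-d/2}\exp\Big\{-\frac{N\alpha}2\big[z+(1-\alpha)b\big]\Big\}.
\end{aligned}
$$
The last line uses the convexity of the exponential twice: $\alpha+(1-\alpha)e^b\ge e^{(1-\alpha)b}$, and $1-\alpha+\alpha e^y\ge e^{\alpha y}$ with $y=z+(1-\alpha)b$.

Put $q=(\sqrt d+u)^2$. Choose $z=q/(N\theta)-(1-\theta)b$ and $\alpha=\theta a$, where $0\le a<1$. Since $\alpha\le\theta$ and $\alpha\le a$, the bound is at most $(1-a)^{-d/2}e^{-aq/2}$. If $d=0$, let $a$ tend to one. Otherwise, take $a=1-d/q$ to get
$$
\big(1+u/\sqrt d\big)^d\,e^{-u\sqrt d-u^2/2}\le e^{-u^2/2}.\qquad∎
$$

### 6.3. Proof of Lemma 6.1

Write $d=|m|$, $N=N_m$ and $q=(\sqrt d+u)^2$. Set
$$
U=\widehat s_m/s_m,\qquad R=\gamma(\widehat t_m)/s_m\ge1,\qquad\phi(x)=x-1-\log x.
$$
We first establish the deterministic inequality
$$
\log(1+W_m)\le2\phi(U)+2\log R.\tag{13}
$$
Let $f(x)=\log x+1/x$. For all $x>0$, we have $xf(x)=1+x\log x\ge1/2$. Hence
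$$
1+W_m=f(U)+\frac{R-1}U\le(2R-1)f(U)\le R^2f(U).
$$
The function $2\phi-\log f$ vanishes at one. Its derivative $(1-1/x)\big(2-1/(xf(x))\big)$ has the sign of $x-1$. Thus $\log f\le2\phi$, and (13) follows.

By (13), $D_m$ is at most the largest of $\theta[Z_m+(1-\theta)b_m]$, $\phi(U)$ and $\log R$. We bound the probability that each of them exceeds $q/N$.

**The likelihood ratio.** Conditionally on $\mathbf X_m$, formula (8) shows that $Z_m$ has the law of the variable $Z$ of Lemma 6.2, with $P=\Pi_m^\perp$ and $b=b_m$. The first probability is therefore at most $e^{-u^2/2}$.

**The residual variance.** By (8), $V=nU/N$ is distributed as $\chi^2_N/N$. Since $N\le n$,
$$
\phi(U)\le\phi(V)+\log(n/N)\le\phi(V)+d/N.
$$
Apply Markov's inequality to $e^{N(1-1/y)V/2}$, whose expectation is $y^{N/2}$. It shows that $e^{-N\phi(y)/2}$ bounds $\mathbb P[V\ge y]$ when $y\ge1$, and bounds $\mathbb P[V\le y]$ when $0<y\le1$. Taking for $y$ the two solutions of $N\phi(y)=u^2$, and using $q\ge d+u^2$, we get
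$$
\mathbb P[N\phi(U)>q]\le\mathbb P[N\phi(V)>u^2]\le2e^{-u^2/2}.
$$

**The prediction error.** If $d=0$, then $R=1$. Otherwise, let $\Sigma_m$ be the covariance matrix of $X_m$. The matrix $G=\mathbf X_m\Sigma_m^{-1/2}$ and the vector $h=(\boldsymbol\epsilon+\boldsymbol\epsilon_m)/\sqrt{s_m}$ are independent and standard Gaussian. Viewing $\widehat t_m$ and $t_m$ as vectors indexed by $m$, we have $\gamma(\widehat t_m)=s_m+\|\Sigma_m^{1/2}(\widehat t_m-t_m)^*\|^2$. The least-squares formula then gives
$$
R-1=\|(G^*G)^{-1}G^*h\|^2=w^*(G^*G)^{-1}w,\qquad w=(G^*G)^{-1/2}G^*h.
$$

Given $G$, the vector $w$ is standard Gaussian in $\mathbb R^d$, so it is independent of $G$. By the rotation invariance of $G$, the variable $R-1$ has the law of $\|w\|^2[(G^*G)^{-1}]_{11}$. The reciprocal of this matrix entry is the squared distance from the first column of $G$ to the span of the other $d-1$ columns, which is a $\chi^2_{N+1}$ variable.

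Thus $R$ has the law of $(A+B)/B$, where $A\sim\chi^2_d$ and $B\sim\chi^2_{N+1}$ are independent. Lemma 6.2, with $b=0$, $\theta=1$ and $N+1$ in place of $N$, gives
$$
\mathbb P[N\log R>q]\le\mathbb P[(N+1)\log R>q]\le e^{-u^2/2}.
$$

The three probabilities sum to at most $4e^{-u^2/2}$. ∎

## References

[1] Baraud, Y., Giraud, C., and Huet, S. (2009). Gaussian model selection with an unknown variance. *Ann. Statist.* **37**, 630–672.

[2] Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory* **37**, 1034–1054.

[3] Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.

[4] Breiman, L. and Freedman, D. (1983). How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.* **78**, 131–136.

[5] Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* **22**, 60–65.

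[6] Giraud, C. (2008). Estimation of Gaussian graphs by model selection. *Electron. J. Stat.* **2**, 542–563.

[7] Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli* **14**, 661–690.

[8] Verzelen, N. (2010a). Adaptive estimation of covariance matrices via Cholesky decomposition. *Electron. J. Stat.* **4**, 1113–1150. arXiv:1010.1445.

[9] Verzelen, N. (2010b). High-dimensional Gaussian model selection on a Gaussian design. *Ann. Inst. H. Poincaré Probab. Statist.* **46**, 480–524.

[10] Verzelen, N. (2010c). Technical appendix to "Adaptive estimation of covariance matrices via Cholesky decomposition".

[11] Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34**, 2180–2210.
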